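# The optimal trade-off between fidelity, training and sampling in importance sampling for high-dimensional Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity importance sampling spends model evaluations on training a biasing density and on weighting samples drawn from it. Existing analyses balance the two costs with upper bounds for one prescribed biasing density. This work determines the trade-off over all training procedures, for inverse problems with $d$ parameters, noise variance $1/n$, and a stable forward map with $s\ge2$ bounded derivatives. Suppose that $n\gg d$ and that training uses $d^k$ evaluations of a model with error $\delta$, where $s\le k\ll\sqrt d$. Then the logarithm of the necessary and sufficient sample size has order
$$n\delta^2+d\,\delta^{2-2/s}+\frac{d^s}{n^{s-1}k^s}.$$
For $n=d^a$ the optimal total cost has three phases. It is $(1+o(1))d^j/j!$ with $j=\lceil 1/(a-1)\rceil$ if $a\ge s/(s-1)$, stretched exponential with an explicit exponent if $1<a<s/(s-1)$, and exponential if $a<1$. In the middle phase, balancing training against sampling saves a superpolynomial factor over training a surrogate that can replace the model.

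**Keywords:** multi-fidelity methods, importance sampling, Bayesian inverse problems, Laplace approximation, complexity lower bounds

## 1 Introduction

A surrogate model that only supplies a biasing density need not be accurate, because the importance weights correct its errors. Alsup and Peherstorfer [1] asked how much should be invested in such a context-aware surrogate. They bounded the $\chi^2$ divergence between a posterior and the Laplace approximation of a low-fidelity posterior, and they chose the fidelity that minimizes the resulting cost bound. This leaves open whether the bound describes the true trade-off, whether another biasing density would do much better, and how the answer depends on dimension and noise level. We settle these questions for stable inverse problems of finite smoothness, with costs counted in model evaluations.

Three lines of earlier work are closest. First, the sample size of importance sampling with a *given* biasing density is studied in [2, 6]. Surrogates supply that density in [17] and are adapted to the posterior in [16]. These works do not bound the cost of finding a good density from below. Second, Laplace approximations are analyzed for small noise in [19, 11], and they need $n\gg d^2$ in general [12]. Katsevich and Katsevich [13] recently constructed approximations that are accurate for $n^L\gg d^{L+1}$ from $2L+1$ derivatives of the potential. The sharpness results in [12, 13] concern particular expansions. We show that, in our setting, thresholds of this form constrain every construction, and we determine the cost on both sides of them. Third, Bizeul and Klartag [3] determined the metric entropy of Lipschitz functions in Gaussian space, and [21] uses random fields to build packings of nearly Gaussian laws. Our lower bound needs control of derivatives of any fixed order and must hold against adaptive, noiseless evaluations.

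The proofs have two main ingredients. The first is a Hilbert-space distance between perturbations of a Gaussian that controls both the $\chi^2$ divergence and the Hellinger affinity. It provides the triangle inequality that the $\chi^2$ divergence lacks. We derive it from the Boué–Dupuis formula [4], in the spirit of [15] and of the variance bound in [7]. The second is a truncation of Gaussian fields with dimension-free bounds on all derivatives up to order $s$. It adapts Gács's decomposition of a sparse set into islands [10, 9].

Section 2 formulates the problem. Section 3 states and proves the trade-off. Section 4 derives the optimal total cost. The truncation lemma is proved in Appendix A.

## 2 Importance sampling and problem formulation

Section 2.1 defines the class of inverse problems. Section 2.2 relates sample size to divergences, and Section 2.3 defines the quantity to be determined.

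### 2.1 Notation and problem setting

Let $F:\mathbb R^d\to\mathbb R^{d'}$, $d'>d$, be the high-fidelity forward map. The data are $y$, the noise is $N(0,n^{-1}I)$, and the prior is $N(\mu,I)$. For any map $G$ put
$$\Phi^G(\theta)=\frac n2|G(\theta)-y|^2+\frac12|\theta-\mu|^2 .$$
The target is the posterior $p\propto e^{-\Phi^F}$. We write $\|\cdot\|$ for the operator norm of a multilinear map, and set
$$r=\sqrt{d/n},\qquad N_k=\binom{d+k}{k}.$$
Fix an integer $s\ge2$ and a number $B\ge2$.

**Assumption 1 (Smoothness and stability).** The map $F$ is in $C^s$, with $\|\nabla^iF\|\le B$ for $1\le i\le s$ and $|F(\theta)-F(\theta')|\ge|\theta-\theta'|/B$.

**Assumption 2 (Reference point).** $|F(0)-y|\le Br$ and $|\mu|\le B\sqrt d$.

**Assumption 3 (Error of the low-fidelity map).** The map $F_h$ satisfies Assumption 1, and $\sup|F_h-F|\le\delta$, where $\delta=\delta(h)\ge0$.

An *instance* is a tuple $(F,F_h,y,\mu)$ that satisfies these assumptions. When $d'$ is proportional to $d$, the noise has norm of order $r$. Assumption 2 then places the origin at a plausible parameter that fits the data to the noise level. The cost of finding this parameter is not counted. The posterior need not be log-concave.

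Positive constants $c,C$ depend only on $s$, $B$ and a parameter $\beta$ introduced below. We write $\gamma$ for the standard Gaussian measure and $\mathrm{sd}$ for standard deviation. We fix a cutoff $\psi:\mathbb R^d\to[0,1]$ that is a smooth function of $|\theta|^2$, equals 1 for $|\theta|\le1$, and vanishes for $|\theta|\ge2$. Its derivatives are bounded independently of $d$.

### 2.2 Error of the importance sampling estimator

Draw $m$ independent points from a density $q$. Let $\hat p_m$ be the probability measure on these points with weights proportional to $p/q$. As in [1], one biasing density has to serve all bounded test functions, so its error is
$$e(q,m)=\sup_{\|f\|_\infty\le1}\mathbb E\Big(\int f\,d\hat p_m-\int f\,dp\Big)^2 .$$
Theorem 2.1 of [2] gives
$$e(q,m)\le 4\big(\chi^2(p\|q)+1\big)/m. \tag{1}$$
For lower bounds we use the affinity $\operatorname{aff}(p,q)=\int\sqrt{pq}$.

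**Lemma 1.**

(a) If $e(q,m)\le\epsilon\le1/16$, then $m\ge 1/(64\,\epsilon\operatorname{aff}(p,q)^2)$.

(b) If the densities in a family have pairwise affinities at most $e^{-t}$, then at most $e^t$ of them have affinity at least $\sqrt2e^{-t/2}$ with a given $q$.

*Proof.* (a) Let $p(A)\ge1/2$, and let $m_A$ be the number of points that fall in $A$. Testing with $1_A$ gives $\mathbb E\hat p_m(A)\ge1/4$. Partition $A$ into finitely many sets $A_i$, and average the squared error over the functions $\sum_i\pm1_{A_i}$ with independent signs. With $0/0=0$,
$$\epsilon\ge\mathbb E\sum_i\big(\hat p_m(A_i)-p(A_i)\big)^2\ge\mathbb E\frac{\hat p_m(A)^2}{m_A}-2\max_ip(A_i).$$
Refining the partition and applying Cauchy–Schwarz gives $\epsilon\ge1/(16\,m\,q(A))$.

The set $\{p>16m\epsilon q\}$ has $q$-measure less than $1/(16m\epsilon)$, so it has $p$-measure less than $1/2$. Integrating $\sqrt{pq}$ over its complement gives $\operatorname{aff}(p,q)\ge1/(8\sqrt{m\epsilon})$.

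(b) If $p_1,\dots,p_L$ are such densities, then
$$2L^2e^{-t}\le\Big\langle\sqrt q,\sum_i\sqrt{p_i}\Big\rangle^2\le\Big\|\sum_i\sqrt{p_i}\Big\|_{L^2}^2\le L+L^2e^{-t}.\qquad\square$$

### 2.3 Problem formulation

A *training procedure* knows $y$, $\mu$ and the parameters of the class. It evaluates $F_h$ at no more than $M$ points, chosen adaptively and with randomization, and returns a density $q$. Apart from measurability, neither the form of $q$ nor the computation between evaluations is restricted. Arithmetic is exact. The case $\delta=0$ is training with the high-fidelity model.

Let $m^*(M,\delta,\epsilon)$ be the least $m$ for which some training procedure achieves $e(q,m)\le\epsilon$ with probability at least $2/3$ on every instance. This is the number of high-fidelity evaluations needed in the online phase.

## 3 The trade-off between fidelity, training and sampling

Section 3.1 states the result, and Section 3.2 introduces the distance used in both directions. Sections 3.3 and 3.4 prove the upper and the lower bound.

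### 3.1 Main result

For an integer $k\ge1$ define
$$\mathcal E_k(\delta)=n\delta^2+d\,\delta^{2-2/s}+R_k,\qquad R_k=n\Big(\frac d{nk}\Big)^{\min(k,s)}. \tag{2}$$

**Theorem 1.** Let $0<\beta<1$. There is $K=K(s,B,\beta)$ with the following property. Suppose that $d\ge K$, $n\ge Kd$, $\delta\le r/K$, $0<\epsilon\le1/16$ and $2\le k\le\sqrt d$. Then, for $N_{k-1}\le M\le(1-\beta)N_k$,
$$\frac c\epsilon\,e^{c\,\mathcal E_k(\delta)}\le m^*(M,\delta,\epsilon)\le\frac C\epsilon\,e^{C\,\mathcal E_k(\delta)} .$$

The first term in (2) comes from the displacement of the posterior by the model error. The second comes from the error in the Jacobian of the model. The third is the part of the model that $M$ evaluations cannot resolve. For comparison, the exponent in the bound of [1] is linear in $n\delta$.

Theorem 1 follows from (1), Lemma 1(a) and the next two propositions. In both, $d,n,\delta$ are as in the theorem.

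**Proposition 1.** Let $2\le k\le\sqrt d$. There is a training procedure with at most $N_{k-1}$ evaluations such that, on every instance and with probability at least $2/3$,
$$\log\big(\chi^2(p\|q)+1\big)\le C\big(\mathcal E_k(\delta)+e^{-d}\big).$$

**Proposition 2.** Let $1\le k\le\sqrt d$. For every training procedure with at most $(1-\beta)N_k$ evaluations there is an instance on which, with probability at least $1/2$,
$$\operatorname{aff}(p,q)\le2e^{-c\,\mathcal E_k(\delta)}.$$

A small affinity forces the total variation distance to be near 1 and both Kullback–Leibler divergences to be large. Proposition 2 therefore also limits variational approximations and learned transport maps.

### 3.2 Perturbations of a Gaussian

For $0<\eta\le1/10$, let $\mathcal G_\eta$ be the set of bounded $C^2$ functions $g:\mathbb R^d\to\mathbb R$ with $\|\nabla^2g\|\le\eta$. Write $p_g\propto e^{-g}\gamma$.

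**Lemma 2.** There is a pseudometric $D$ on $\mathcal G_\eta$ such that, for all $g,g',g''\in\mathcal G_\eta$:

(a) $\chi^2(p_g\|p_{g'})+1\le e^{2D(g,g')^2}$ and $\operatorname{aff}(p_g,p_{g'})\le e^{-D(g,g')^2/10}$.

(b) $D(g,g')\le2\sup|\nabla(g-g')|$.

(c) With $S=\mathrm{sd}_{p_{g''}}(g-g')$,
$$\tfrac12S-3\eta D(g,g'')\le D(g,g')\le2S+3\eta D(g,g'').$$

*Proof.* Let $W$ be a Brownian motion in $\mathbb R^d$. Let $\mathcal H$ be the Hilbert space of progressively measurable processes with $\|u\|^2=\mathbb E\int_0^1|u_t|^2dt<\infty$. The operator $Iu=\int_0^1u_t\,dt$ from $\mathcal H$ to square-integrable random vectors has norm at most 1. For bounded measurable $g$, the Boué–Dupuis formula [4] states that
$$\Lambda(g):=-\log\int e^{-g}d\gamma=\inf_{u\in\mathcal H}J_g(u),\qquad J_g(u)=\mathbb E\,g(W_1+Iu)+\tfrac12\|u\|^2 .$$
If $\|\nabla^2g\|\le\eta'$, Taylor's theorem gives
$$\Big|J_g(u+v)-J_g(u)-\big\langle u+I^*\nabla g(W_1+Iu),v\big\rangle-\tfrac12\|v\|^2\Big|\le\tfrac{\eta'}2\|v\|^2. \tag{3}$$
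For $g\in\mathcal G_\eta$, the map $u\mapsto-I^*\nabla g(W_1+Iu)$ is an $\eta$-contraction. By (3), its fixed point $u_g$ minimizes $J_g$. Put
$$D(g,g')=\|u_g-u_{g'}\|,\qquad X_g=W_1+Iu_g,\qquad[w]_g=\|I^*\nabla w(X_g)\| .$$

Let $w=g'-g$. Subtracting the two fixed-point equations, and using $\|\nabla^2w\|\le2\eta$, gives
$$\big|[w]_g-D(g,g')\big|\le\eta D(g,g'),\qquad\big|[w]_g-[w]_{g''}\big|\le2\eta D(g,g''). \tag{4}$$
The first inequality implies (b).

Next apply (3) to $g+tw$ at $u=u_g$ and minimize over $v$. If $\|\nabla^2(g+tw)\|\le\eta'<1$, then
$$\frac{t^2[w]_g^2}{2(1+\eta')}\le\Lambda(g)+t\,\mathbb Ew(X_g)-\Lambda(g+tw)\le\frac{t^2[w]_g^2}{2(1-\eta')}. \tag{5}$$
Adding the inequalities for $t$ and $-t$ and letting $t\to0$ gives
$$(1-\eta)\operatorname{Var}_{p_g}w\le[w]_g^2\le(1+\eta)\operatorname{Var}_{p_g}w.$$
The same argument applies with $g''$ in place of $g$. Together with (4), this proves (c).

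Adding (5) for $t=\pm1$, with $\eta'=3\eta$, gives
$$\log\big(\chi^2(p_g\|p_{g'})+1\big)=2\Lambda(g)-\Lambda(g+w)-\Lambda(g-w)\le\frac{[w]_g^2}{1-3\eta}\le2D(g,g')^2 .$$
Finally, let $\bar g=(g+g')/2$, so that $J_{\bar g}=(J_g+J_{g'})/2$. By (3),
$$-\log\operatorname{aff}(p_g,p_{g'})=\Lambda(\bar g)-\frac{\Lambda(g)+\Lambda(g')}2\ge\frac{1-\eta}4\big(\|u_{\bar g}-u_g\|^2+\|u_{\bar g}-u_{g'}\|^2\big)\ge\frac{D(g,g')^2}{10}.\qquad\square$$

### 3.3 Bounding the $\chi^2$ divergence

The training procedure interpolates $F_h$ by a polynomial. If the budget allows, it then repeatedly refits the remainder under the current surrogate posterior. The refitting uses the following approximation bound.

**Lemma 3.** For $g\in\mathcal G_{1/10}$ and an integer $\ell\ge1$, there is a subspace $V\subset L^2(p_g)$ of dimension at most $N_{s-1}N_{\ell-1}$ such that
$$\operatorname{dist}_{L^2(p_g)}(w,V)^2\le(2/\ell)^s\,d^{s-1}\sup\|\nabla^sw\|^2\qquad\text{for all }w\in C_c^s(\mathbb R^d).$$

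*Proof.* The potential of $p_g$ has Hessian at least $I/2$. By Caffarelli's contraction theorem [5], $p_g$ is the image of $\gamma$ under a $\sqrt2$-Lipschitz map $S$. If $v\circ S$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $\ell$, its Hermite expansion gives
$$\int v^2dp_g\le\frac2\ell\int|\nabla v|^2dp_g .$$

Equip $X=C_c^s$ with the Hilbertian norm $\|w\|_X^2=\int\|\nabla^sw\|_{\rm F}^2\,dp_g$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Let $X_0$ consist of those $w$ whose partial derivatives of orders $0,\dots,s-1$ all satisfy the orthogonality condition. Its codimension is at most $N_{s-1}N_{\ell-1}$. Applying the displayed inequality $s$ times shows that the inclusion $X_0\to L^2(p_g)$ has norm at most $(2/\ell)^{s/2}$.

Extend this inclusion to an operator $A$ of the same norm on the completion of $X$. The linear map $w\mapsto w-Aw$ on $X$ vanishes on $X_0$, so its range $V$ has the required dimension. Moreover, $\operatorname{dist}(w,V)\le\|Aw\|_{L^2(p_g)}$. The claim follows from $\|\nabla^sw\|_{\rm F}^2\le d^{s-1}\|\nabla^sw\|^2$. $\square$

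*Proof of Proposition 1.*

*Part 1: Polynomial surrogate.* Let $j=\min(k,s)$. Let $T$ be the polynomial of degree at most $j-1$ that interpolates $F_h$ at the $N_{j-1}$ points $t\alpha$, where $\alpha$ ranges over the multi-indices with $|\alpha|\le j-1$.

The Taylor remainder of $F_h$ is $O(t^j)$ at these points. Hence $T$ differs from the Taylor polynomial of degree $j-1$ at 0 by a polynomial with coefficients $O(t)$, uniformly over instances for fixed $d$. Choose $t$ so small that all derivatives of this difference of orders $0,\dots,j$ are at most $\min(r^j,1/(2B))$ on the unit ball.

Put $L(\theta)=T(0)+\nabla T(0)\theta$. The singular values of $\nabla T(0)$ lie in $[1/(2B),2B]$. Thus $e^{-\Phi^L}$ is proportional to a Gaussian density with precision matrix between $cnI$ and $CnI$.

*Part 2: Localization.* For $G\in\{F,L\}$, the assumptions give
$$c_1n|\theta|^2-C_1d\le\Phi^G(\theta)-\tfrac12|\mu|^2\le C_1(n|\theta|^2+d),$$
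where $c_1,C_1$ depend only on $B$. For a radius $\rho$ define
$$g^G=\psi(\theta/\rho)\,(\Phi^G-\Phi^L),\qquad p'\propto e^{-\Phi^L-g^F}.$$
The potential of $p'$ is a pointwise convex combination of $\Phi^F$ and $\Phi^L$, so it obeys the same bounds. Let $\nu$ be the density of $N(0,(c_1n)^{-1}I)$. Integrating the upper bound to estimate the normalizing constants gives
$$p,\ p'\le C_2^d\,e^{-c_1n|\theta|^2/2}\,\nu, \tag{6}$$
where $C_2$ depends only on $B$. Choose $\rho=K_1r$, with $K_1=K_1(B)$ so large that $p,p'\le e^{-2d}\nu$ for $|\theta|\ge\rho$.

On the ball $|\theta|\le\rho$, the densities $p$ and $p'$ are proportional, so $p\le p'/(1-e^{-2d})$ there. For any density $\hat q$, the mixture $q=(1-e^{-d})\hat q+e^{-d}\nu$ therefore satisfies
$$\chi^2(p\|q)+1\le(1-e^{-d})^{-3}\big(\chi^2(p'\|\hat q)+1\big)+e^{-d}. \tag{7}$$

From now on, regard the functions $g^G$ as functions of affine coordinates $x$ in which $e^{-\Phi^L}$ is standard Gaussian. Then $p'=p_{g^F}$. We will take $\hat q=p_{\hat g}$. By (7) and Lemma 2(a), it suffices to show that $g^F\in\mathcal G_{1/10}$ and to find $\hat g\in\mathcal G_{1/10}$ with
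$$D(g^F,\hat g)^2\le C(\mathcal E_k(\delta)+e^{-d}). \tag{8}$$

*Part 3: Derivative bounds.* Take $K$ so large that $2\rho\le1$. On $|\theta|\le2\rho$, each $G\in\{F,F_h,T,L\}$ satisfies $\|\nabla^i(G-y)\|\le Cr^{1-i}$ for $0\le i\le j$. For two such maps,
$$g^G-g^{G'}=\tfrac n2\,\psi(\theta/\rho)\,\langle G-G',\,G+G'-2y\rangle.$$
Each derivative in $x$ instead of $\theta$ contributes a factor at most $Cn^{-1/2}$. The Leibniz rule gives, for $i\le j$,
$$\|\nabla_x^i(g^G-g^{G'})\|\le Cn^{1-i/2}\sum_{l=0}^ir^{1-i+l}\sup_{|\theta|\le2\rho}\|\nabla^l_\theta(G-G')\|. \tag{9}$$
We apply this to three differences.

For $G\in\{F_h,T\}$ we have $\|\nabla^l(G-L)\|\le Cr^{2-l}$ for $l\le2$. Hence $\|\nabla^2g^G\|\le Cr$ and $|\nabla g^G|\le C\sqrt d$.

The Landau–Kolmogorov inequality $\|\phi'\|_\infty\le C\|\phi\|_\infty^{1-1/s}\|\phi^{(s)}\|_\infty^{1/s}$, applied along lines, gives $\|\nabla(F-F_h)\|\le C\delta^{1-1/s}$. Hence
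$$\|\nabla^2(g^F-g^{F_h})\|\le C(\delta/r+\sqrt\delta+r).$$
For large $K$, the functions $g^F,g^{F_h},g^T$ thus belong to $\mathcal G_{1/10}$. By (9) with $i=1$ and Lemma 2(b),
$$D(g^F,g^{F_h})\le C\big(\sqrt n\,\delta+\sqrt d\,\delta^{1-1/s}\big). \tag{10}$$

Finally, $\|\nabla^l(F_h-T)\|\le Cr^{j-l}$ for $l\le j$. So the remainder $w=g^{F_h}-g^T$ satisfies
$$\|\nabla^iw\|\le Cn^{1-i/2}r^{j+1-i},\qquad0\le i\le j. \tag{11}$$
In particular $D(g^{F_h},g^T)^2\le Cnr^{2j}$. If $k<8s+2$, this is at most $CR_k$, and $\hat g=g^T$ satisfies (8).

*Part 4: Refitting.* Let $k\ge8s+2$, so that $j=s$. Put $\ell=\lfloor k/4\rfloor$ and $R=nr^{2s}$. By (11),
$$\sup w^2\le CdR,\qquad d^{s-1}\sup\|\nabla^sw\|^2\le CR.$$
One value of $w$ costs one evaluation of $F_h$.

Start from $g_0=0$. Given $g_t\in\mathcal G_{1/10}$, let $\phi_1,\dots,\phi_N$ be an orthonormal basis of the space $V$ from Lemma 3 for $p_{g_t}$. Put $\kappa=N^{-1}\sum_i\phi_i^2$. Draw $M_0=Nd\ell^s$ independent points $x_l$ from $\kappa p_{g_t}$, the sampling density of [8], and set
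$$\hat w=\sum_{i=1}^N\phi_i\,\frac1{M_0}\sum_{l=1}^{M_0}\frac{w(x_l)\phi_i(x_l)}{\kappa(x_l)} .$$
This is an unbiased estimator of the projection of $w$ onto $V$. Its variance in $L^2(p_{g_t})$ is at most $N\sup w^2/M_0$. Together with Lemma 3, and conditionally on $g_t$,
$$\mathbb E\|\hat w-w\|_{L^2(p_{g_t})}^2\le CR/\ell^s .$$

Choose $g_{t+1}\in\mathcal G_{1/10}$ to minimize the $L^2(p_{g_t})$ distance to $g^T+\hat w$, up to an additive error $\sqrt{R/\ell^s}$. This choice can be made measurably from a fixed countable dense subset. Since $g^{F_h}=g^T+w$ is a competitor,
$$\mathbb E\|g_{t+1}-g^{F_h}\|_{L^2(p_{g_t})}\le C\sqrt{R/\ell^s}.$$
Lemma 2(c), with $g=g^{F_h}$, $g'=g_{t+1}$ and $g''=g_t$, gives
$$\mathbb ED(g^{F_h},g_{t+1})\le C\sqrt{R/\ell^s}+\tfrac13\,\mathbb ED(g^{F_h},g_t).$$
We have $D(g^{F_h},0)\le C\sqrt d$. So $\hat g=g_d$ satisfies $\mathbb ED(g^{F_h},\hat g)\le C(\sqrt{R_k}+e^{-d/2})$. Markov's inequality and (10) give (8) with probability at least $2/3$.

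Since $k\le\sqrt d$ and $d$ is large, the number of evaluations is at most
$$N_{s-1}+d^2\ell^sN_{s-1}N_{\ell-1}\le d^{\ell+2s}\le d^{(k-1)/2}\le N_{k-1}.\qquad\square$$

### 3.4 A lower bound for all training procedures

The hard instances hide a Gaussian field in one component of the forward map. At a typical point, the derivatives of the field have norm of order $\sqrt d$. Their supremum over the region that carries the posterior is larger by a factor that grows with $k$. The next lemma, proved in Appendix A, removes the exceptional regions.

**Lemma 4.** Let $d$ be large and $1\le Q\le d$. Let $\xi_0$ be the centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|z-z'|^2/2}$. There is a smooth function $\omega_0:\mathbb R^d\to[0,1]$, determined by $\xi_0$, such that:

(a) $\|\nabla^i(\omega_0\xi_0)(z)\|\le C\sqrt d$ for $|z|\le Q$ and $0\le i\le s$.

(b) $\mathbb P(\omega_0(z)\ne1)\le e^{-d}$ for every $z$.

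(c) For every $z$, the value $\omega_0(z)$ belongs to a list of at most $e^{d^2}$ numbers that does not depend on $\xi_0$.

*Proof of Proposition 2.* It suffices to prove the bound with each of the three terms in (2) in place of $\mathcal E_k(\delta)$. In this proof, $\|\cdot\|_2$ and $\mathrm{sd}$ refer to $\gamma$. Put
$$\tau=\beta/2,\qquad\zeta=\sqrt\tau/2,\qquad\eta=\zeta/300 .$$

*Part 1: Form of the instances.* Take $\mu=0$ and
$$F(\theta)=y+(\theta,\ r+E(\theta),\ 0,\dots,0), \tag{12}$$
where the scalar function $E$ satisfies
$$|E(0)|\le r,\qquad\|\nabla^iE\|\le\eta/3\quad(0\le i\le s). \tag{13}$$
Assumptions 1 and 2 then hold with $B=2$. In the coordinates $x=\sqrt{n+1}\,\theta$, the posterior is $p_g$ with
$$g=w+\frac{w^2}{2d},\qquad w(x)=\sqrt{nd}\,E(\theta).$$
The Hessian of $g$ is $\frac n{n+1}\big((r+E)\nabla^2E+\nabla E\nabla E^T\big)$, so $g\in\mathcal G_\eta$. Since $|\nabla w|\le\eta\sqrt d$, the Gaussian Poincaré inequality gives
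$$\mathrm{sd}(g-w)\le\eta\|w\|_2. \tag{14}$$

*Part 2: Random instances for the training term.* Take $F_h=F$ and $w=\sigma\omega\xi$, where $\sigma^2=c_*^2R_k\le d$ and $c_*$ is a small constant. We construct a centered Gaussian field $\xi$, with covariance operator $\Sigma$ on $L^2(\gamma)$, and a cutoff $\omega$ with values in $[0,1]$. They will have the following properties as $d\to\infty$.

- (i) Condition (13) holds with probability $1-o(1)$. Also $\mathbb E\|\xi\|_2^2\le2$ and $\mathbb E\|(1-\omega)\xi\|_2^2=o(1)$.
- (ii) There are $\lambda\le1/d$ and an orthogonal projection $P$ onto a space of mean-zero functions such that $\|P\Sigma P\|\le\lambda$ and $\operatorname{tr}(P\Sigma P)-M\lambda\ge\tau$.

*Case $k\le s$.* Let $\Xi$ be a $k$-tensor with independent standard normal entries, and put
$$\xi(x)=d^{-k/2}\langle\Xi,x^{\otimes k}\rangle,\qquad\omega=\psi(\theta).$$
Then $E$ equals $\psi(\theta)\langle\Xi,\theta^{\otimes k}\rangle$ times a constant of size at most $Cc_*/\sqrt d$. The standard net bound gives $\|\Xi\|\le C\sqrt d$ with probability $1-o(1)$, which implies (13). The rest of (i) follows from $\mathbb E\xi(x)^2=(|x|^2/d)^k$ and $n\ge2d$.

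Let $P$ project onto the Hermite polynomials of degree $k$. The coefficients of the monomials $x^\alpha$ in $\xi$ are independent with variances $d^{-k}k!/\alpha!$, and $\|Px^\alpha\|_2^2=\alpha!$. Hence $P\Sigma P=\lambda P$ with $\lambda=k!/d^k$. Its trace is $\lambda\binom{d+k-1}k\ge1$, while $M\lambda\le1-\beta+o(1)$. This proves (ii).

*Case $k>s$.* Let $\ell=18k$ and $z=x\sqrt{\ell/d}$. Apply Lemma 4 with $Q=4\sqrt\ell$, and put
$$\xi(x)=\xi_0(z),\qquad\omega(x)=\psi\big(x/(2\sqrt d)\big)\,\omega_0(z).$$
Lemma 4(a) gives $\|\nabla^iE\|\le C\sigma n^{-1/2}(n\ell/d)^{i/2}$ for $0\le i\le s$. This implies (13) for small $c_*$. The rest of (i) follows from $\xi(x)\sim N(0,1)$, Lemma 4(b) and Cauchy–Schwarz.

The eigenvalues of $\Sigma$ are $(1-b)^db^{|\alpha|}$, indexed by multi-indices $\alpha$, where $b\in(0,1)$ solves $b/(1-b)^2=\ell/d$ [18, Section 4.3.1]. They form a probability distribution under which $|\alpha|$ has mean $\ell(1-b)$ and variance $\ell$. We have $\ell\ge54$ and $b\le\ell/d\le d^{-1/3}$. By Chebyshev's inequality, the eigenvalues with $|\alpha|\ge\ell/2$ sum to at least $0.7$. Each of them is at most $\lambda=d^{-3k}$.

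Let $P$ project onto the mean-zero functions in the closed span of the corresponding eigenfunctions. The mean-zero restriction lowers the trace by at most $\lambda$. Since $M\le3d^k$, property (ii) follows.

*Part 3: One biasing density serves few instances.* Let $\Omega$ be the set of realizations of $\xi$ that satisfy (13), $\|\xi\|_2\le5$ and $\|(1-\omega)\xi\|_2\le\zeta/8$. By (i), $\mathbb P(\Omega)\ge0.9$ for large $d$.

On $\Omega$, (14) gives $\mathrm{sd}(g-\sigma\xi)\le\zeta\sigma/4$. Hence $\mathrm{sd}(g)\le6\sigma$, and Lemma 2(c) gives $D(0,g)\le12\sigma$. If $\xi,\xi'\in\Omega$ and $\mathrm{sd}(\xi-\xi')\ge\zeta$, then Lemma 2(c) with $g''=0$ gives
$$D(g,g')\ge\zeta\sigma/4-36\eta\sigma\ge\zeta\sigma/8 .$$
By Lemma 2(a), the two posteriors have affinity at most $e^{-t}$, where $t=\zeta^2\sigma^2/640$.

Say that $q$ *serves* $\xi$ if $\xi\in\Omega$ and $\operatorname{aff}(p_g,q)\ge\sqrt2e^{-t/2}$. Apply Lemma 1(b) to a maximal $\zeta$-separated set of realizations served by $q$. It shows that all realizations served by $q$ lie in at most $e^t$ balls of radius $\zeta$ for the seminorm $\mathrm{sd}$.

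*Part 4: The evaluations do not locate the instance.* Fix the internal randomness of the procedure. Suppose first that it learns only $M$ adaptively chosen values of $\xi$, as is the case for $k\le s$.

Given these values, $q$ is fixed and $\xi$ is Gaussian. Its covariance is $\Sigma$ minus a positive semidefinite operator of rank at most $M$. By (ii), the conditional covariance of $P\xi$ has eigenvalues $\lambda_i\le\lambda$ with $\sum_i\lambda_i\ge\tau$. For any fixed $\phi$, apply Markov's inequality to $\exp(-\|P(\xi-\phi)\|_2^2/(2\lambda))$. The conditional probability of $\mathrm{sd}(\xi-\phi)\le\zeta$ is then at most
$$e^{\tau/(8\lambda)}\prod_i(1+\lambda_i/\lambda)^{-1/2}\le e^{-\tau/(8\lambda)} .$$
Since $\sigma^2\le d\le1/\lambda$, we have $t\le\tau/(16\lambda)$. By Part 3, $q$ serves $\xi$ with probability at most $e^{-\tau/(16\lambda)}=o(1)$.

For $k>s$, each answer also depends on a value of $\omega_0$. Fix a sequence of $M$ positions in the lists of Lemma 4(c), and run the procedure with the listed values in place of the true values of $\omega_0$. This run sees only values of $\xi$, so the preceding bound applies to it. The true run coincides with one of these at most $e^{Md^2}$ runs. Hence $q$ serves $\xi$ with probability at most
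$$\exp\big(3d^{k+2}-\tau d^{3k}/16\big)=o(1).$$

In both cases, averaging over the internal randomness yields a realization in $\Omega$ that is served with probability less than $1/2$. Since $t=cR_k$, this proves the bound for the training term.

*Part 5: The fidelity terms.* Let $F_h$ be the map (12) with $E=0$. Let $U$ be a set of at least $e^{d/8}$ unit vectors with mutual distances at least 1. Such a set exists because a spherical cap $\{v:u\cdot v\ge1/2\}$ has measure at most $e^{-d/8}$.

Suppose that instances indexed by $U$ share this $F_h$ and have pairwise affinities at most $e^{-t}$, with $t\le d/16$. The law of $q$ is the same for all of them. By Lemma 1(b), one of them has $\operatorname{aff}(p,q)<\sqrt2e^{-t/2}$ with probability at least $1-e^{-d/16}$. Both fidelity terms are at most $d$, so it remains to find such families with $t$ proportional to each term.

For $n\delta^2$, take $F=F_h-\delta(u,0)$ with $u\in U$. The posteriors are $N\big(\frac{n\delta}{n+1}u,\frac1{n+1}I\big)$. Their pairwise affinities are at most $e^{-n\delta^2/16}$.

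For the other term we may assume $d\delta^{2-2/s}\ge1$, since otherwise the bound is trivial for small $c$. Then $b_0:=\delta^{-1/s}/\sqrt{n+1}\le1$. Use (12) with
$$E(\theta)=\tfrac\eta3\,\delta\sin(\delta^{-1/s}u\cdot\theta),\qquad u\in U.$$
Condition (13) and Assumption 3 hold. Put $\sigma=\frac\eta3\sqrt d\,\delta^{1-1/s}$. The function $w$ is odd and $|\nabla w|\le\sigma$, so $\|w\|_2\le\sigma$. By (14) and Lemma 2(c), $D(0,g)\le4\sigma$. Moreover,
$$\int\nabla g\,d\gamma=\sigma\sqrt{\tfrac n{n+1}}\;e^{-b_0^2/2}\,u .$$
For distinct $u,u'$ this gives $\mathrm{sd}(g-g')\ge|\int\nabla(g-g')\,d\gamma|\ge\sigma/2$. Lemma 2 then gives $D(g,g')\ge\sigma/8$, so the pairwise affinities are at most $e^{-\sigma^2/640}$. $\square$

## 4 Trading off training and sampling costs

Section 4.1 minimizes the total number of evaluations. Section 4.2 compares this optimum with other strategies and identifies the fidelity that it requires.

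### 4.1 Cost complexity

Fix $0<\epsilon\le1/16$ and define $\mathrm{cost}^*=\min_M\{M+m^*(M,0,\epsilon)\}$.

**Theorem 2.** Let $n=d^a$ with $a$ fixed, and let $d\to\infty$.

(a) If $a\ge s/(s-1)$, then
$$\mathrm{cost}^*=(1+o(1))\frac{d^j}{j!},\qquad j=\Big\lceil\frac1{a-1}\Big\rceil .$$

(b) If $1<a<s/(s-1)$ and $R=d^s/n^{s-1}$, then
$$\log\mathrm{cost}^*\asymp(R\log^sd)^{1/(s+1)} .$$

(c) If $0<a<1$, then $\log\mathrm{cost}^*\asymp d$.

*Proof.* (a) Here $j+1\le s$ and $R_{j+1}\le d^{j+1}/n^j\le1$. By Proposition 1 and (1), $N_j$ training evaluations and $O(1/\epsilon)$ samples suffice. On the other hand, $R_j$ grows like a positive power of $d$. By Proposition 2 and Lemma 1(a), any budget $M\le(1-\beta)N_j$ forces a superpolynomial sample size. Since $\beta$ is arbitrary and $N_j\sim d^j/j!$, the claim follows.

(b) Let $k=\lceil(R/\log d)^{1/(s+1)}\rceil$, so that $s<k\le\sqrt d$ for large $d$. Then $\log N_{k-1}$, $\log N_k$ and $R_k=R/k^s$ all have the stated order. Proposition 1 gives the upper bound. Conversely, either $M>N_k/2$, or Proposition 2 and Lemma 1(a) give $m^*\ge ce^{cR_k}$.

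(c) The bound (6) for $p$ uses only Assumptions 1 and 2 and $n\ge1$. So $q=\nu$ has $\chi^2(p\|q)+1\le C_2^d$ without any training.

For the lower bound we hide a mode, a standard device in sampling lower bounds; see, for example, [14]. Let $\phi:\mathbb R\to[0,1]$ be smooth, with $\phi=0$ on $(-\infty,1/10]$, $\phi=1$ on $[4/5,\infty)$ and $|\phi'|\le3/2$. For a unit vector $u$, use (12) with $\mu=0$ and
$$E(\theta)=-r\,\phi(u\cdot\theta/r)\,\psi\big(\theta/(L_0r)\big).$$
For a large constant $L_0\ge2$ we have $|\nabla E|\le\sqrt3$. The higher derivatives tend to zero because $r\to\infty$. Hence this is an instance for large $d$.

The function $E$ vanishes outside $A_u=\{u\cdot\theta>r/10,\ |\theta|\le2L_0r\}$. Relative to $N(0,(n+1)^{-1}I)$, the unnormalized posterior density equals $e^{-d/2}$ outside $A_u$. It equals 1 on $\{u\cdot\theta\ge4r/5,\ |\theta|\le L_0r\}$, a set of measure $e^{-(8/25+o(1))d}$. Hence $p(A_u^c)\le e^{-d/6}$.

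Let $u$ be uniform on the sphere. Any fixed point lies in $A_u$ with probability at most $e^{-c_3d}$, for a constant $c_3>0$. Run a procedure with $M\le e^{c_3d/2}$ on the instance $E=0$. With probability $1-o(1)$, it evaluates no point of $A_u$ and its output satisfies $q(A_u)\le e^{-c_3d/2}$. In that event it returns the same $q$ on the instance $u$, and
$$\operatorname{aff}(p,q)\le\sqrt{q(A_u)}+\sqrt{p(A_u^c)}\le e^{-cd}.$$
Lemma 1(a) completes the proof. $\square$

### 4.2 Discussion of the cost complexity

**Optimality of the Laplace threshold.** Let $n\ge Kd$. Propositions 1 and 2 with constant $k$ show that polynomial total cost is possible if and only if $d^s/n^{s-1}=O(\log d)$. For $k=2$, the density $\hat q$ in Proposition 1 is the Gaussian posterior of the linearized model. It costs $d+1$ evaluations and gives an exponent $O(d^2/n)$. When $s=2$, no training procedure of polynomial cost improves this exponent by more than a constant factor.

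**The gain from context awareness.** In the regime of Theorem 2(b), $R$ is a positive power of $d$, and the two propositions give the following comparison.

| Strategy | Order of the logarithm of the cost |
|---|---|
| Best training of polynomial cost, then sampling | $R$ |
| Training until $q$ is within total variation distance $1/2$ of $p$ | $R^{1/s}\log d$ |
| Optimal balance of training and sampling | $R^{1/(s+1)}(\log d)^{s/(s+1)}$ |

For the second row, total variation distance at most $1/2$ implies affinity at least $1/2$, so $k$ must be of order at least $R^{1/s}$. By Proposition 1, a large multiple of $R^{1/s}$ suffices. The speedup in [1] tends to a constant as $\epsilon\to0$ in fixed dimension. The table shows that the gain from balancing is superpolynomial in the dimension.

**The required fidelity.** Suppose that $\epsilon m=e^t$ with $C\le t\le cd$, and that the training term $R_k$ is small compared with $t$. By Theorem 1, the largest admissible model error has order
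$$\min\big\{(t/n)^{1/2},\ (t/d)^{s/(2s-2)}\big\}.$$
In the regime of Theorem 2(a), all training can therefore use a model whose error equals the noise level $n^{-1/2}$, and only $O(1/\epsilon)$ high-fidelity evaluations remain. At the optimum of Theorem 2(b), the admissible error exceeds the one needed for a bounded sample size by a positive power of $d$.

**Scope.** The results are worst-case statements about model evaluations. We do not bound the arithmetic needed to refit, normalize or sample the biasing density. The lower bounds concern methods that produce a density. They do not apply to Markov chain methods that evaluate the model at every step.

## Appendix A: Proof of Lemma 4

*Part 1: Bad points.* Let $\mathcal N$ be a maximal 1-separated subset of the ball of radius $Q$. Any ball of radius $t$ contains at most $(2t+1)^d$ points of $\mathcal N$. For $z\in\mathcal N$ put
$$Y_z=\max_{0\le i\le s}\ \sup_{|z'-z|\le1}\|\nabla^i\xi_0(z')\| .$$

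Consider two derivatives of $\xi_0$ along unit vectors, of orders at most $s+1$, taken at points $z'$ and $z''$. Their covariance is $e^{-|z'-z''|^2/2}$ times a fixed polynomial in the inner products of those vectors and $z'-z''$. It is therefore bounded in absolute value by
$$Ce^{-|z'-z''|}, \tag{15}$$
with $C$ independent of $d$. In particular, the Gaussian processes that define $Y_z$ have canonical metrics bounded by $C$ times the Euclidean distance on a product of at most $s+1$ unit balls. Dudley's bound [20] gives $\mathbb EY_z\le C\sqrt d$.

Let $t_0$ be a large constant and put $r_l=17^l$. Define
$$\mathcal B_0=\{z\in\mathcal N:Y_z>t_0\sqrt d\},$$
$$\mathcal B_{l+1}=\{z\in\mathcal B_l:\ 2r_l<|z-z'|\le8r_l\text{ for some }z'\in\mathcal B_l\}.$$
The set $\mathcal B_{l+1}$ is empty once $r_l\ge Q$.

*Part 2: The cutoff.* Greedily, in a fixed order, choose a maximal subset $\mathcal Z_l$ of $\mathcal B_l\setminus\mathcal B_{l+1}$ with mutual distances greater than $8r_l$. Each point of $\mathcal B_l\setminus\mathcal B_{l+1}$ is within $8r_l$ of a point of $\mathcal Z_l$. By the definition of $\mathcal B_{l+1}$, it is then within $2r_l$ of that point.

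Let $\tilde\psi$ be a radial cutoff like $\psi$ that equals 1 on the ball of radius 3 and vanishes outside the ball of radius 4. Set
$$\omega_0(z)=\prod_l\Big(1-\sum_{v\in\mathcal Z_l}\tilde\psi\big((z-v)/r_l\big)\Big).$$
The summands at one level have disjoint supports. So the $i$-th derivative of the $l$-th factor has norm at most $Cr_l^{-i}$. Since $\sum_lr_l^{-1}\le2$, the Leibniz rule gives $\|\nabla^i\omega_0\|\le C$ for $i\le s$.

Let $|z|\le Q$ and choose $z_0\in\mathcal N$ with $|z-z_0|\le1$. If $z_0\notin\mathcal B_0$, the Leibniz rule gives (a) at $z$. Otherwise $z_0\in\mathcal B_l\setminus\mathcal B_{l+1}$ for some $l$, and $z$ is within $3r_l$ of a point of $\mathcal Z_l$. Then $\omega_0$ and all its derivatives vanish at $z$. This proves (a).

The value $\omega_0(z)$ is determined by at most one center from each of at most $2+\log Q$ levels. There are at most $(|\mathcal N|+1)^{2+\log Q}\le e^{d^2}$ such choices. This proves (c).

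*Part 3: High levels are rare.* Define *witnesses* recursively. The level-0 witness with root $z\in\mathcal N$ is $\{z\}$. A level-$(l+1)$ witness with root $z$ is the union of two level-$l$ witnesses whose roots $z,z'$ satisfy $2r_l<|z-z'|\le8r_l$. Every $z\in\mathcal B_l$ is the root of a level-$l$ witness contained in $\mathcal B_0$.

A level-$l$ witness lies within $8\sum_{i<l}r_i\le r_l/2$ of its root. Thus the two halves of a level-$(l+1)$ witness are more than $r_l$ apart. Consequently a level-$l$ witness $\mathcal W$ has $2^l$ points. Seen from any one of them, the others split into groups of $2^i$ points at distance greater than $r_i$, for $0\le i<l$.

The sum $\sum_{z\in\mathcal W}Y_z$ is the supremum of a centered Gaussian process, and its mean is at most $C2^l\sqrt d$. By (15), the variances of that process are at most
$$C2^l\Big(1+\sum_{i\ge0}2^ie^{-r_i}\Big)\le C2^l .$$
The Borell–TIS inequality [20] gives
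$$\mathbb P(\mathcal W\subset\mathcal B_0)\le\exp\big(-c(t_0-C)^2d\,2^l\big).$$

Let $n_l$ be the largest number of level-$l$ witnesses with a given root. Then $n_0=1$ and $n_{l+1}\le17^{(l+1)d}n_l^2$, so $n_l\le e^{6d2^l}$. For large $t_0$, a union bound gives $\mathbb P(z\in\mathcal B_l)\le e^{-20d2^l}$ for all $z\in\mathcal N$ and all $l$.

Finally, $\omega_0(z)\ne1$ requires a point of some $\mathcal B_l$ within distance $4r_l$ of $z$. Hence
$$\mathbb P(\omega_0(z)\ne1)\le\sum_{l\ge0}(9r_l)^d\,e^{-20d2^l}\le e^{-d},$$
which proves (b). $\square$
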